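# Sharp Efficiency Guarantees from Auction Data without Independent Values

Claude

*Autonomous unpublished manuscript*

## Abstract

Hoy, Nekipelov and Syrgkanis showed that bid data can certify the efficiency of an auction: if the data are $\mu$-revenue covered, the price of anarchy is at most $\mu/(1-e^{-\mu})$. Their theorem assumes independent values. We show that without this assumption it can fail by an unbounded factor, on data that look exactly as they would under independence.

We then remove the assumption. Values may be arbitrarily correlated with one another and with the quality scores, and bidders may hold arbitrary further information. From $T$ observed auctions with $n$ bidders and $m$ slots, we construct an upper confidence bound on the empirical price of anarchy over all coarse equilibria. The bound is the best that the data distribution permits, up to a slack of $\tilde O(\sqrt{mn/T})$ in welfare and regret. The same holds for Bayes-Nash equilibria with $K$ possible bids, with slack $\tilde O(\sqrt{mnK/T})$.

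The result applies to any single-parameter auction whose allocations and payments are monotone in a bidder's own bid. For position auctions the bound is computable in polynomial time. A lower bound shows that the dependence on $m$, $n$ and $T$ is optimal up to logarithmic factors.

## 1 Introduction

An auction platform records bids, scores and prices, but welfare depends on values, which it does not see. The *empirical price of anarchy* of Hoy, Nekipelov and Syrgkanis [2015], henceforth HNS, is the largest inefficiency compatible with the records. Their main theorem bounds it by comparing revenue with the prices that each bidder faces on average.

Averaging is justified when a bidder's value says nothing about her competition. In sponsored search this is a strong assumption. A query that is valuable to one advertiser tends to be valuable to her rivals, and it also affects their scores. A bidder may then face high prices precisely when efficiency requires her to win.

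This paper gives data-driven guarantees with no assumption on the dependence between values. We estimate the worst inefficiency compatible with the data itself, rather than a relaxation of it, and we retain the square-root rate in the number of observations.

### 1.1 Methods

**Theoretical.** We optimize over all ways of attaching values to the observed records that leave the bidders with little regret. For position auctions this is a linear-fractional program of polynomial size, because regret and optimal welfare can both be expressed through one-bidder marginals and a fractional matching.

**Econometrics.** The difficulty is that values are continuous and each value comes with its own beliefs. In a sample, a value typically occurs once, so even the true values have large empirical regret. Pooling values in cells of width $h$ costs about $h$ and leaves a sampling error of about $1/\sqrt{hT}$. This approach gives only a $T^{-1/3}$ rate.

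We instead truncate each sampled value to its own number of binary digits. The minimax theorem reduces the choice of truncations to a statement about deviations. A family of deviations that defeats every truncation must yield nearly the same utilities at adjacent scales. This limits how much it can overfit the sample, and gives the rate $T^{-1/2}$ up to logarithms.

**Robustness.**

- **Auction format.** The generalized second price (GSP), pay-your-bid and all-pay auctions are covered, with arbitrary scores and reserves.
- **Regularity.** We need no densities, Lipschitz conditions, monotone strategies or restrictions on overbidding.
- **Behavior.** Bidders may respond only approximately, or may be learning while their values change.

We do assume that values are bounded. We report no experiments.

### 1.2 Contributions

- **A sharp guarantee without independence.** Theorem 3 gives a valid bound that is optimal up to a vanishing slack. Proposition 2 shows that the bound of HNS cannot be retained in this setting.
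- **No loss under independence.** An analyst who does assume independence can add one linear constraint. The result is never worse than $\mu/(1-e^{-\mu})$, up to sampling error (Proposition 10).
- **The optimal rate.** No estimator achieves a slack of smaller order than $\sqrt{mn/T}/\log n$ (Theorem 11).

### 1.3 Related Work

HNS build on revenue covering [Hartline et al., 2014] and smooth mechanisms [Syrgkanis and Tardos, 2013]. Their later version [Hoy et al., 2017] still assumes independence, and estimates the bound with error $\tilde O(n/\sqrt T)$ under a Lipschitz condition. Hartline et al. [2023] allow correlation, but their thresholds are conditioned on the unobserved values. Worst-case results, such as those of Caragiannis et al. [2015] for GSP and Jin and Lu [2022] for the first-price auction, concern particular formats and do not use data.

The closest work on identification is by Syrgkanis, Tamer and Ziani [2018]. Using the Bayes correlated equilibria of Bergemann and Morris [2016], they describe by a linear program all correlated value distributions compatible with a bid distribution, and they construct confidence regions. Their values lie in a finite set, and their program for correlated private values has variables indexed by value profiles. The formulation, its convexity, and the observation that incentives depend only on one-bidder marginals all appear there. Our contribution is the near-optimal rate for a continuum of values, together with a polynomial-size program for efficiency. Nekipelov et al. [2015] infer fixed values from no-regret behavior.

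Repairing a sample by moving its points slightly is in the spirit of optimal matching [Ajtai et al., 1984] and of the distance from calibration [Błasiok et al., 2023]. Our proofs use standard chaining, a conditioning argument of Csiszár [1984], and the moment-matching method of Lepski et al. [1999] and Cai and Low [2011].

## 2 Preliminaries

There are $n$ bidders with values $v_i\in[0,1]$. Bids lie in a set $\mathcal B\subset[0,1]$ that contains $0$. A *record* $\omega\in\Omega$ lists the bids $b_1,\dots,b_n$ and the auction's parameters, such as scores and reserves. As in any log, $\mathcal B$ and $\Omega$ are finite.

Let $X_i(a,\omega),P_i(a,\omega)\in[0,1]$ be the allocation and payment of bidder $i$ when her bid in $\omega$ is replaced by $a$. Write
$$U_i(a;v,\omega)=vX_i(a,\omega)-P_i(a,\omega),\qquad x_i(\omega)=X_i(b_i,\omega),\qquad p_i(\omega)=P_i(b_i,\omega).$$
The welfare benchmark chooses from a nonempty compact set $\mathcal X(\omega)\subseteq[0,1]^n$. Let $m\in[1,n]$ be an upper bound on $\sum_ix_i(\omega)$, on $\sum_ip_i(\omega)$, and on $\sum_iy_i$ for $y\in\mathcal X(\omega)$. The choice $m=n$ is always valid.

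**Assumption 1.** *$X_i(a,\omega)$ and $P_i(a,\omega)$ are nondecreasing in $a$, and $P_i(0,\omega)=0$.*

An *explanation* of a distribution $\mathcal D$ on $\Omega$ is a joint distribution $\pi$ of $(\mathbf v,\omega)$ with $\omega\sim\mathcal D$. Its welfare, optimal welfare and revenue are
$$\mathrm W(\pi)=\mathbf E\sum_iv_ix_i(\omega),\qquad \mathrm{Opt}(\pi)=\mathbf E\max_{y\in\mathcal X(\omega)}\sum_iv_iy_i,\qquad \mathrm{Rev}(\mathcal D)=\mathbf E\sum_ip_i(\omega).$$

Each bidder has a *tag* $c_i(\omega)$, which takes at most $K$ values and on which her deviations may depend. Define
$$\mathrm{Dev}_i(\pi)=\sup_d\ \mathbf E\,U_i\big(d(v_i,c_i(\omega));v_i,\omega\big),\qquad \mathrm{Dev}=\sum_i\mathrm{Dev}_i,$$
where $d$ ranges over measurable bidding rules. Randomized rules give the same supremum. The total *regret* is
$$\mathrm{Reg}(\pi)=\mathrm{Dev}(\pi)-\mathrm W(\pi)+\mathrm{Rev}(\mathcal D).$$
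Regret is convex in $\pi$, and bidding zero shows that $\mathrm{Dev}_i\ge0$. Two choices of tag are of interest.

- **Bayes-Nash equilibrium: $c_i=b_i$.** Suppose bidders know their own values and receive arbitrary further signals. A bidder can compute her equilibrium bid $b_i$ and then submit $d(v_i,b_i)$, so every equilibrium has zero regret. Conversely, let nature draw $(\mathbf v,\omega)\sim\pi$ and tell bidder $i$ the pair $(v_i,b_i)$. If $\mathrm{Reg}(\pi)=0$, then bidding $b_i$ is a Bayes-Nash equilibrium.
- **Coarse equilibrium: $K=1$.** Deviations depend on the value alone, and we call $\pi$ a coarse equilibrium if $\mathrm{Reg}(\pi)\le0$. This includes all the equilibria above, as well as no-regret learning outcomes. Our statistical bounds then do not depend on $|\mathcal B|$.

No statistical bound depends on $|\Omega|$. Constants hidden by $O(\cdot)$ are absolute, and $\tilde O(\cdot)$ also hides logarithms.

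### 2.1 Sponsored Search Auctions

A position auction has $m$ slots with click rates $1\ge\alpha_1\ge\dots\ge\alpha_m\ge 0$. The record contains a quality $\gamma_i\in[0,1]$ for each bidder, who receives $\gamma_i\alpha_j$ clicks in slot $j$. The set $\mathcal X(\omega)$ consists of the click vectors of all partial matchings of bidders to slots.

GSP ranks bidders by score times bid, subject to reserves, and charges per click the threshold bid for the slot obtained. A higher bid obtains a weakly better slot at a weakly higher price. Hence Assumption 1 holds, whether or not scores equal qualities.

## 3 Price of Anarchy from Correlated Data

**Definition 1** (Empirical Price of Anarchy). *For $\eta,\varepsilon\ge0$, let $\mathrm{EPoA}(\mathcal D;\eta,\varepsilon)$ be the least $\rho\ge0$ such that*
$$\mathrm{Opt}(\pi)+\varepsilon\le\rho\,\big(\mathrm W(\pi)-\varepsilon\big)$$
*for every explanation $\pi$ of $\mathcal D$ with $\mathrm{Reg}(\pi)\le\eta+\varepsilon$. It is $\infty$ if there is no such $\rho$. Write $\mathrm{EPoA}(\mathcal D;\eta)=\mathrm{EPoA}(\mathcal D;\eta,0)$.*

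Here $\eta$ is the regret that the analyst allows, and $\varepsilon$ is a statistical slack. The quantity is nondecreasing in both. With $c_i=b_i$, $\mathrm{EPoA}(\mathcal D;0)$ is the empirical price of anarchy of HNS without the restrictions on dependence and information. By definition, no smaller bound follows from $\mathcal D$.

### 3.1 Revenue Covering and Its Replacement

HNS use a fixed feasible set $\mathcal X$, obtained by averaging over the scores. Let $\bar x_i(a)$ and $\bar p_i(a)$ be the means of $X_i(a,\omega)$ and $P_i(a,\omega)$ under $\mathcal D$, and put
$$\tau_i(z)=\min\{\bar p_i(a)/\bar x_i(a):\bar x_i(a)\ge z\},\qquad T_i(y)=\int_0^y\tau_i(z)\,dz.$$
The data are *$\mu$-revenue covered* if $\sum_iT_i(y_i)\le\mu\,\mathrm{Rev}(\mathcal D)$ for all $y\in\mathcal X$. Theorem 5 of HNS states that every Bayes-Nash equilibrium with independent values that generates such data satisfies
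$$\mathrm{Opt}\le\rho_\mu\mathrm W,\qquad \rho_\mu:=\frac{\mu}{1-e^{-\mu}}.$$

**Proposition 2.** *There are $\frac32$-revenue covered Bayes-Nash equilibria of a two-bidder second-price auction, with correlated values, in which $\mathrm{Opt}/\mathrm W$ is arbitrarily large. Each has the same bid distribution as an efficient equilibrium with independent values.*

*Proof.* Let $0<t<1/4$, $r=t^2$ and $\mathcal B=\{0,r,\frac12,1\}$, and give ties to bidder 1. The values are $(r,r)$ with probability $1-t$ and $(2r,\frac12)$ otherwise. Bidder 2 always bids $r$. Bidder 1 bids $r$ at value $r$, and $\frac12$ at value $2r$.

Bidder 1 always wins at price $r$, and bidder 2 could win only by paying her full value. This is therefore an equilibrium. It has $\mathrm{Rev}=r$, $\mathrm W\le2r$ and $\mathrm{Opt}\ge t/2$, so $\mathrm{Opt}/\mathrm W\ge1/(4t)$.

We have $\tau_1\equiv r$. Also $\tau_2(z)=r$ for $z\le1-t$, and $\tau_2(z)\le r+t/2$ otherwise. Thus $T_i(y)\le\frac32ry$ for both bidders, which gives revenue covering. Finally, the same bids form an efficient equilibrium when $v_2\equiv r$. □

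On these data the formula of HNS gives $\rho_{3/2}<2$, and no test can detect that it does not apply.

We now define the replacement. Let $\omega^1,\dots,\omega^T$ be independent draws from $\mathcal D$, with $T\ge2$, and let $\widehat{\mathcal D}$ be their empirical distribution. Fix $\delta\in(0,\frac12)$ and a sufficiently large absolute constant $C$. Set
$$J=\lceil\log_2T\rceil,\qquad V=2^{-J}\mathbb Z\cap[0,1),\qquad \varepsilon=C\log^2T\,\sqrt{\frac{mnK\log(nKT/\delta)}{T}}.\tag{1}$$
The estimator $\hat\rho$ is $\mathrm{EPoA}(\widehat{\mathcal D};\eta,\varepsilon)$, computed over explanations whose values lie in $V$.

**Theorem 3** (Main Theorem). *For every auction satisfying Assumption 1, every $\mathcal D$ and every $\eta\ge0$:*

1. *(Validity.) With probability at least $1-\delta$, $\ \hat\rho\ge\mathrm{EPoA}(\mathcal D;\eta)$.*
2. *(Sharpness.) With probability at least $1-\delta$, $\ \hat\rho\le\mathrm{EPoA}(\mathcal D;\eta,2\varepsilon)$.*
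3. *(Computation.) For position auctions, $\hat\rho$ is computable by linear programs of size polynomial in $n$, $K$, $T$ and $|\mathcal B|$.*

Part 2 says that, up to the slack, the reported inefficiency occurs in some market that generates exactly the distribution $\mathcal D$. We prove part 3 in Section 3.2 and parts 1 and 2 in Section 5.

The target of the theorem can be smaller than $\rho_\mu$, although it assumes less. Suppose two bidders in a second-price auction always bid $\frac12$, and a higher bid is available. Zero regret forces the winner's value to be at least $\frac12$ and the loser's to be at most $\frac12$. So $\mathrm{EPoA}(\mathcal D;0)=1$, whereas $\mu=1$ gives only $e/(e-1)$.

The target also obeys the formula of HNS if thresholds are computed record by record. This follows from the deviation of Syrgkanis and Tardos [2013]. Write $\lfloor z\rfloor_{\mathcal B}$ for the largest bid not exceeding $z$.

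**Proposition 4.** *Suppose $P_i(a,\omega)\le aX_i(a,\omega)$ always. Let $T_i(y;\omega)=\int_0^1\big(y-X_i(\lfloor z\rfloor_{\mathcal B},\omega)\big)_+dz$. If $\mu>0$ and*
$$\mathbf E\max_{y\in\mathcal X(\omega)}\sum_iT_i(y_i;\omega)\le\mu\,\mathrm{Rev}(\mathcal D),$$
*then $\mathrm{EPoA}(\mathcal D;0)\le\rho_\mu$.*

*Proof.* Let $\lambda=1-e^{-\mu}$. A bidder with value $v>0$ draws $z\in[0,\lambda v]$ with density $1/(\mu(v-z))$ and bids $\lfloor z\rfloor_{\mathcal B}$. At value zero she bids zero. For every $\omega$ and $y$, her expected utility is at least
$$\frac1\mu\int_0^{\lambda v}X_i(\lfloor z\rfloor_{\mathcal B},\omega)\,dz\ \ge\ \frac{\lambda vy-T_i(y;\omega)}{\mu}.$$
Apply this to the optimal allocation, sum over bidders and take expectations. We obtain $\mathrm{Opt}/\rho_\mu\le\mathrm{Dev}+\mathrm{Rev}=\mathrm W+\mathrm{Reg}$. □

### 3.2 Computing the Bound for Position Auctions

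Add a dummy slot $0$ with $\alpha_0=0$. For $u\in V$, let $q_{tiuj}\ge0$ be the probability that, in record $t$, bidder $i$ has value $u$ and receives slot $j$ in the benchmark. Define
$$W(q)=\frac1T\sum_{t,i,u,j}q_{tiuj}\,u\,x_i(\omega^t),\qquad Y(q)=\frac1T\sum_{t,i,u,j}q_{tiuj}\,u\,\gamma_i^t\alpha_j.$$
With auxiliary variables $r_{icu}$, consider the constraints
$$\begin{aligned}
&\textstyle\sum_{u,j}q_{tiuj}=1&&\text{for all }t,i,\\
&\textstyle\sum_{i,u}q_{tiuj}\le1&&\text{for all }t\text{ and }j\ge1,\\
&\textstyle r_{icu}\ge\frac1T\sum_{t:\,c_i(\omega^t)=c}\sum_jq_{tiuj}\,U_i(a;u,\omega^t)&&\text{for all }i,c,u\text{ and }a\in\mathcal B,\\
&\textstyle\sum_{i,c,u}r_{icu}-W(q)+\mathrm{Rev}(\widehat{\mathcal D})\le\eta+\varepsilon.
\end{aligned}\tag{2}$$

**Lemma 5.** *$\hat\rho$ is the least $\rho\ge0$ such that $Y(q)+\varepsilon\le\rho\,(W(q)-\varepsilon)$ for every solution of (2).*

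*Proof.* An admissible explanation, together with its optimal matchings, gives a solution with $W(q)=\mathrm W$ and $Y(q)=\mathrm{Opt}$.

Conversely, take a solution. For each $t$, the numbers $\sum_uq_{tiuj}$ form a fractional matching, so they are the marginals of a random matching. Draw $t$ uniformly and draw this matching. If bidder $i$ receives slot $j$, give her value $u$ with probability proportional to $q_{tiuj}$. Welfare and regret depend only on the laws of the pairs $(v_i,\omega)$. The resulting explanation therefore has welfare $W(q)$, regret at most $\eta+\varepsilon$, and optimal welfare at least $Y(q)$. □

If (2) is infeasible, then $\hat\rho=0$ and the data reject the regret level $\eta$. If $\min W(q)\le\varepsilon$, then $\hat\rho=\infty$. Otherwise $\hat\rho=\max\,(Y(q)+\varepsilon)/(W(q)-\varepsilon)$, which becomes a linear program on dividing all variables by the denominator. Since $|V|\le2T$, this proves part 3 of Theorem 3.

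## 4 Learning Agents with Changing Values

Theorem 14 of HNS treats learning agents whose values are fixed. Program (2) with $K=1$ also applies when the values form an arbitrary sequence, and no sampling assumption is needed. Let $\lfloor v\rfloor_V$ denote $v$ rounded down to $V$.

**Corollary 6.** *Let $(\mathbf v^t,\omega^t)_{t\le T}$ be any sequence. Suppose the bidders' average regrets against the best fixed rules of the form $d(\lfloor v_i^t\rfloor_V)$ sum to at most $\eta$. Compute $\hat\rho$ with $K=1$ and $\varepsilon=m/T$. Then the ratio of optimal to realized welfare along the sequence is at most $\hat\rho$, and $\hat\rho\le\mathrm{EPoA}(\widehat{\mathcal D};\eta,m/T)$.*

*Proof.* Round every value down to $V$. No deviation utility increases, and average welfare and optimal welfare each fall by at most $m/T$. The rounded sequence is thus an explanation of $\widehat{\mathcal D}$ with regret at most $\eta+m/T$. Both claims now follow from Definition 1. □

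## 5 Statistical Properties of the Bound

Two lemmas carry explanations from the population to the sample and back. They are proved in Appendix A. Say that $\pi'$ *$e$-simulates* $\pi$ if $\mathrm{Dev}(\pi')\le\mathrm{Dev}(\pi)+e$, and their welfare, optimal welfare and revenue each differ by at most $e$. In that case $\mathrm{Reg}(\pi')\le\mathrm{Reg}(\pi)+3e$.

**Lemma 7** (Rounding). *Let $(\mathbf v^t,\omega^t)_{t\le T}$ be independent draws from any explanation $\pi$. With probability at least $1-\delta$, the sampled values can be lowered at random to points of $V$ so that the resulting explanation of $\widehat{\mathcal D}$ $(\varepsilon/3)$-simulates $\pi$.*

**Lemma 8** (Transfer). *Let $\bar\pi$ be an explanation of $\bar{\mathcal D}$ with values in $V$, and let $H^2=\sum_\omega\big(\sqrt{\bar{\mathcal D}(\omega)}-\sqrt{\mathcal D(\omega)}\big)^2$. Then some explanation of $\mathcal D$ $\ (7H\sqrt{mn})$-simulates $\bar\pi$.*

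*Proof of Theorem 3, part 1.* Let $0\le r<\mathrm{EPoA}(\mathcal D;\eta)$. Choose an explanation $\pi$ with regret at most $\eta$ and $\mathrm{Opt}(\pi)>r\mathrm W(\pi)$. We may regard the records as part of a sample from $\pi$.

With probability at least $1-\delta$, Lemma 7 gives an explanation $\hat\pi$ with regret at most $\eta+\varepsilon$. If $\hat\rho$ is finite, then
$$\mathrm{Opt}(\pi)\le\mathrm{Opt}(\hat\pi)+\varepsilon\le\hat\rho\,(\mathrm W(\hat\pi)-\varepsilon)\le\hat\rho\,\mathrm W(\pi).$$
Hence $\Pr[\hat\rho>r]\ge1-\delta$. Let $r$ increase to $\mathrm{EPoA}(\mathcal D;\eta)$. □

*Proof of Theorem 3, part 2.* Let $\rho=\mathrm{EPoA}(\mathcal D;\eta,2\varepsilon)$, which we may assume finite. Suppose the event $A=\{\hat\rho>\rho\}$ has probability greater than $\delta$. For each sample in $A$, choose an explanation of $\widehat{\mathcal D}$ with values in $V$ such that
$$\mathrm{Reg}\le\eta+\varepsilon,\qquad\mathrm{Opt}+\varepsilon>\rho\,(\mathrm W-\varepsilon).\tag{3}$$
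Let $\bar\pi$ be the average of these explanations conditional on $A$. By convexity of regret, $\bar\pi$ also satisfies (3).

Let $Q$ be the law of the sample conditional on $A$. The record distribution $\bar{\mathcal D}$ of $\bar\pi$ is the average of the marginals $Q_t$. Squared Hellinger distance is at most relative entropy, which is convex and is superadditive against a product measure. Therefore
$$H^2\le\mathrm{KL}(\bar{\mathcal D}\,\|\,\mathcal D)\le\frac1T\sum_t\mathrm{KL}(Q_t\,\|\,\mathcal D)\le\frac1T\mathrm{KL}(Q\,\|\,\mathcal D^{\otimes T})\le\frac{\log(1/\delta)}T.$$
So $7H\sqrt{mn}\le\varepsilon/3$. Lemma 8 now gives an explanation of $\mathcal D$ with $\mathrm{Reg}\le\eta+2\varepsilon$ and $\mathrm{Opt}+2\varepsilon>\rho(\mathrm W-2\varepsilon)$. This contradicts the definition of $\rho$. □

### 5.1 Convergence

The effect of the slack vanishes in the limit. It does so at the rate $\varepsilon$ whenever $\eta$ exceeds the least regret that explains the data. Without such a margin we claim no rate beyond Theorem 3.

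**Corollary 9.** *Suppose $R=\mathrm{Rev}(\mathcal D)-\eta>0$, and let $\rho=\mathrm{EPoA}(\mathcal D;\eta)$. Then $\mathrm{EPoA}(\mathcal D;\eta,e)\to\rho$ as $e\to0$. If moreover $\mathcal D$ has an explanation with regret at most $\eta-\zeta$ for some $\zeta>0$, and $\varepsilon\le R/8$, then with probability at least $1-2\delta$,*
$$0\le\hat\rho-\rho\le\frac{4\varepsilon}{R}\Big(1+\rho+\frac{\rho m}{\zeta}\Big).$$

*Proof.* Since $\mathrm{Dev}\ge0$, we have $\mathrm W\ge\mathrm{Rev}-\mathrm{Reg}$. In particular $\rho\le m/R$.

The explanations of $\mathcal D$ form a weakly compact set, on which $\mathrm W$ and $\mathrm{Opt}$ are continuous. Regret is lower semicontinuous, because by Lusin's theorem $\mathrm{Dev}_i$ is also the supremum over randomized rules that are continuous in $v_i$. If $\mathrm{EPoA}(\mathcal D;\eta,e)>\rho'>\rho$ for all $e>0$, a limit of violating explanations would have $\mathrm{Reg}\le\eta$ and $\mathrm{Opt}\ge\rho'\mathrm W>\rho\mathrm W$. This is impossible.

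For the second claim, let $\mathrm{Reg}(\pi_0)\le\eta-\zeta$ and $\mathrm{Reg}(\pi)\le\eta+2\varepsilon$. The mixture $(\zeta\pi+2\varepsilon\pi_0)/(\zeta+2\varepsilon)$ has regret at most $\eta$. It follows that $\mathrm{Opt}(\pi)-\rho\mathrm W(\pi)\le2\varepsilon\rho m/\zeta$. Also $\mathrm W(\pi)-2\varepsilon\ge R/2$. These two facts bound $\mathrm{EPoA}(\mathcal D;\eta,2\varepsilon)-\rho$ by the stated quantity, and Theorem 3 applies. □

### 5.2 Using Independence When It Is Available

Let $\hat u_i(v)=\max_a\frac1T\sum_tU_i(a;v,\omega^t)$. Put $s=C\sqrt{\log(nT/\delta)/T}$ and $\varepsilon'=\varepsilon+2ns$. Define $\hat\rho_{\rm ind}$ in the same way as $\hat\rho$, with the additional linear constraint
$$\sum_i\mathbf E\,\hat u_i(v_i)\le\mathrm W-\mathrm{Rev}(\widehat{\mathcal D})+\varepsilon'.\tag{4}$$

**Proposition 10.** *Let $\pi$ be a $\mu$-revenue covered Bayes-Nash equilibrium in the model of HNS, with independent values and a fixed feasible set $\mathcal X$. If $\mathrm{Rev}(\mathcal D)\ge6\varepsilon'$, then with probability at least $1-2\delta$,*
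$$\frac{\mathrm{Opt}(\pi)}{\mathrm W(\pi)}\le\hat\rho_{\rm ind}\le\min\Big\{\hat\rho,\ \rho_\mu\Big(1+\frac{8\varepsilon'}{\mathrm{Rev}(\mathcal D)}\Big)\Big\}.$$

The proof is in Appendix A.

### 5.3 Optimality of the Rate

**Theorem 11.** *There are constants $c_0,C_0>0$ with the following property. Let $m\ge1$ be an integer, $n\ge\max(C_0,2m)$ and $T\ge C_0(n/m)\log^2n$, and put*
$$\varepsilon_0=\frac{c_0}{\log n}\sqrt{\frac{mn}T}.$$
*Consider the pay-your-bid auction with $m$ identical slots, personal reserves and $\mathcal B=\{0,\frac12,1\}$. No estimator $\tilde\rho$ based on $T$ records satisfies*
$$\mathrm{EPoA}(\mathcal D;0)\le\tilde\rho\le\mathrm{EPoA}(\mathcal D;0,\varepsilon_0)$$
*with probability at least $2/3$ for every $\mathcal D$ generated by a Bayes-Nash equilibrium. This holds for both choices of tag.*

The proof is in Appendix B.

## A Appendix for the Statistical Guarantees

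For $z=(\mathbf v,\omega)$, let $y^*(z)$ be an optimal allocation and put $w_i(z)=x_i(\omega)+y_i^*(z)$. Then $0\le w_i\le2$ and $\sum_iw_i\le2m$. Lowering each $v_i$ by $\Delta_i\ge0$ decreases both the welfare and the optimal welfare at $z$ by an amount between $0$ and $\sum_i\Delta_iw_i(z)$.

**Lemma 7 (Restatement).** *With probability at least $1-\delta$, a sample from $\pi$ can be rounded down at random to an explanation of $\widehat{\mathcal D}$, with values in $V$, that $(\varepsilon/3)$-simulates $\pi$.*

*Proof.* Put $G=\log(nKT/\delta)$ and $\xi=J\sqrt{mnKG/T}$. By (1), it suffices to obtain an $O(J\xi)$-simulation. If $\xi\ge m$, set all values to zero. Otherwise let $L=\lceil\log_2(m/\xi)\rceil$. Then $1\le L\le J$, and
$$m2^{-L}\le\xi,\qquad nK2^LJ^2G/T\le2\xi.\tag{5}$$

For a function of $z$, write $\mathbf E$ for its mean under $\pi$ and $\widehat{\mathbf E}$ for its sample mean. For a function of $(i,z)$, both symbols also include a *sum* over $i$.

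**Step 1: few bids matter.** For each bidder, group the bids $a$ according to the integer part of $T(\bar x_i(a)+\bar p_i(a))$. There are at most $2T+1$ groups, each consisting of consecutive bids. Let $A_i$ contain the lowest bid of each group.

For a group with endpoints $a^-\le a^+$, let $e(\omega)=(X_i+P_i)(a^+,\omega)-(X_i+P_i)(a^-,\omega)$. Then $0\le e\le2$ and $\mathbf Ee\le1/T$. By the Chernoff bound, with probability at least $1-\delta/3$, every group of every bidder has $\widehat{\mathbf E}e=O(G/T)$.

Replacing a bid in the group by $a^-$ changes utility at $\omega$ by at most $e(\omega)$, whatever the value. Doing so on any part of the sample therefore changes sample mean utility by $O(G/T)$.

**Step 2: concentration between adjacent scales.** For $0\le\ell\le L$, let $v^{(\ell)}$ be the largest multiple of $2^{-\ell}$ in $[0,1)$ that is at most $v$. A *cell* of level $\ell$ is a set
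$$\{(i,z):c_i(\omega)=c,\ v_i^{(\ell)}=u\}$$
with $i,c,u$ fixed. There are at most $nK2^\ell$ such cells. For $\ell\ge1$, each lies in one parent cell of level $\ell-1$.

A *plan* $\nu$ assigns to each cell of bidder $i$ a distribution on $A_i$. Cells of level $0$ are assigned the bid $0$. Let $f_\ell(i,z)$ be the mean of $U_i(a;v_i^{(\ell)},\omega)$ when $a$ is drawn from the distribution of the level-$\ell$ cell containing $(i,z)$. Thus $f_0=0$. Each level of a plan is a randomized deviation based on $(v_i,c_i)$, and lowering a value cannot increase utility. Hence, for every plan,
$$\mathbf Ef_\ell\le\mathrm{Dev}(\pi).\tag{6}$$

Let $\lambda_\ell=2^{\ell-L-3}$. We claim that with probability at least $1-\delta/3$, simultaneously for all plans and all $1\le\ell\le L$,
$$(\widehat{\mathbf E}-\mathbf E)(f_\ell-f_{\ell-1})\le\lambda_\ell\,\widehat{\mathbf E}|f_\ell-f_{\ell-1}|+O(\xi).\tag{7}$$

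We use the following inequality. If $\psi(z)$ is a fixed function, $s>0$ and $s|\psi|\le\frac12$, then with probability at least $1-\delta'$,
$$(\widehat{\mathbf E}-\mathbf E)\psi\le s\,\widehat{\mathbf E}\psi^2+\frac{\log(1/\delta')}{sT}.\tag{8}$$
It follows from Markov's inequality and independence of the draws, since $\mathbf E\exp(s\psi-s^2\psi^2)\le1+s\mathbf E\psi\le\exp(s\mathbf E\psi)$.

Fix a level-$\ell$ cell of bidder $i$. Let $h(z)$ equal $(f_\ell-f_{\ell-1})(i,z)$ on the cell and zero elsewhere. This function is determined by two distributions on $A_i$: those of the cell and of its parent.

For $0\le j\le J$, replace each of the two by the uniform distribution on its quantiles of orders $2^{-j},2\cdot2^{-j},\dots,1$, counted with multiplicity. Call the resulting function $h_j$. The replacement changes each distribution function by at most $2^{-j}$. It therefore changes the mean of any monotone $[0,1]$-valued function by at most $2^{-j}$. By Assumption 1, $|h-h_j|\le4\cdot2^{-j}$ everywhere.

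Let $\phi_j=\mathrm{sign}(h_j)\,(|h_j|-4\cdot2^{-j})_+$. Then $\phi_0=0$, each $\phi_j$ lies pointwise between $0$ and $h$, and $|h-\phi_j|\le8\cdot2^{-j}$. The increments $\psi_j=\phi_j-\phi_{j-1}$ consequently satisfy
$$|\psi_j|\le\min\{|h|,\ 16\cdot2^{-j}\}.$$
As the plan varies, $\psi_j$ ranges over at most $(2T+1)^{3\cdot2^j}$ functions, and this family does not depend on the sample.

Apply (8) with $s=\lambda_\ell2^j/(16J)$, and take a union bound over all cells, all $j$ and all these functions. We may take $\log(1/\delta')=O(2^jG)$, which gives
$$(\widehat{\mathbf E}-\mathbf E)\psi_j\le\frac{\lambda_\ell}J\,\widehat{\mathbf E}|h|+O\Big(\frac{JG}{\lambda_\ell T}\Big).$$
Summing over $1\le j\le J$ and using $|h-\phi_J|\le8/T$, we get
$$(\widehat{\mathbf E}-\mathbf E)h\le\lambda_\ell\,\widehat{\mathbf E}|h|+O\Big(\frac{J^2G}{\lambda_\ell T}\Big).$$
Now sum over the cells of level $\ell$. By (5), the error terms add up to $O(nK2^LJ^2G/T)=O(\xi)$. This proves (7).

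**Step 3: no plan does well at all scales.** Assume (7). For any plan and any $\kappa\in[0,1]$, define pointwise
$$g=\min_{0\le\ell\le L}\big\{\kappa f_\ell+(1-\kappa)2^{-\ell}w\big\}.$$
We claim that
$$\widehat{\mathbf E}g\le\kappa\,\mathrm{Dev}(\pi)+O(J\xi).\tag{9}$$

We may assume $\widehat{\mathbf E}g>\kappa\,\mathrm{Dev}(\pi)$. Put
$$M=\max_{0\le\ell\le L}\kappa(\widehat{\mathbf E}-\mathbf E)f_\ell\ge0,\qquad d_\ell=\kappa f_\ell+(1-\kappa)2^{-\ell}w-g\ge0.$$
By (6),
$$0\le\widehat{\mathbf E}d_\ell\le\kappa\,\mathrm{Dev}(\pi)-\widehat{\mathbf E}g+M+2m2^{-\ell}\le M+2m2^{-\ell}.\tag{10}$$
Since $\kappa(f_\ell-f_{\ell-1})=d_\ell-d_{\ell-1}+(1-\kappa)2^{-\ell}w$, it follows that
$$\kappa\,\widehat{\mathbf E}|f_\ell-f_{\ell-1}|\le2M+8m2^{-\ell}.$$
Multiply (7) by $\kappa$ and telescope from $f_0=0$. Because $\sum_\ell\lambda_\ell\le\frac14$,
$$M\le\sum_{\ell=1}^L\Big(\lambda_\ell\big(2M+8m2^{-\ell}\big)+O(\xi)\Big)\le\frac M2+Lm2^{-L}+O(L\xi).$$
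So $M=O(J\xi)$ by (5). The first two inequalities in (10), at $\ell=L$, now give (9).

**Step 4: choosing the truncations.** Consider a zero-sum game. The minimizer chooses, for each bidder $i$ and observation $z^t$, a distribution $q_{it}$ over levels. The maximizer has finitely many options. She may choose a deterministic plan and receive
$$\frac1T\sum_{i,t,\ell}q_{it}(\ell)f_\ell(i,z^t)-\mathrm{Dev}(\pi),$$
or she may take the *movement cost* $\frac1T\sum_{i,t,\ell}q_{it}(\ell)2^{-\ell}w_i(z^t)$.

A mixed strategy of the maximizer amounts to a plan, chosen with some probability $\kappa$, and the movement cost otherwise. The minimizer's best reply holds her to $\widehat{\mathbf E}g-\kappa\,\mathrm{Dev}(\pi)$. By (9) and the minimax theorem, there is one choice of $q$ under which every option pays at most $O(J\xi)$.

Define $\hat\pi$ by drawing $t$ uniformly, drawing $\ell_i\sim q_{it}$, and giving bidder $i$ the value $(v_i^t)^{(\ell_i)}\in V$.

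A deviation in $\hat\pi$ is a special case of choosing one bid for each cell. At level $0$ the value is zero, so the bid $0$ is best. By Step 1, restricting the other bids to $A_i$ costs $O(G/T)$ per cell, and hence $O(\xi)$ in total by (5). What remains is a deterministic plan. Thus $\mathrm{Dev}(\hat\pi)\le\mathrm{Dev}(\pi)+O(J\xi)$.

The bound on the movement cost shows that truncation changes sample welfare and sample optimal welfare by $O(J\xi)$. Before truncation, these two quantities and the sample revenue are averages of independent $[0,m]$-valued variables. By Hoeffding's inequality, with probability at least $1-\delta/3$ all three are within $O(m\sqrt{G/T})=O(\xi)$ of their means. □

**Lemma 8 (Restatement).** *An explanation $\bar\pi$ of $\bar{\mathcal D}$ with values in $V$ is $(7H\sqrt{mn})$-simulated by an explanation of $\mathcal D$.*

*Proof.* Let $\pi'$ draw $\omega$ from $\mathcal D$ and then draw values from $\bar\pi(\cdot\mid\omega)$, using zero values where $\bar{\mathcal D}(\omega)=0$. Then $\|\sqrt{\pi'}-\sqrt{\bar\pi}\|_2=H$, and their total variation distance is at most $H$. Write $\mathbf E'$ and $\bar{\mathbf E}$ for the two expectations.

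Fix $\kappa\in[0,1]$ and a randomized deviation rule for each bidder, with utility $f_i(z)\in[-1,1]$. Put
$$k_i=\big((1-\kappa)w_i-\kappa f_i\big)_+\in[0,2],\qquad t_i=\big((1-\kappa)\bar{\mathbf E}w_i-\kappa\,\mathrm{Dev}_i(\bar\pi)\big)_+.$$
Then $\bar{\mathbf E}k_i\ge t_i$ and $\sum_it_i\le2m$. The triangle inequality in $\ell_2$ gives $\sqrt{\mathbf E'k_i}\ge\sqrt{t_i}-\sqrt2H$, so $\mathbf E'k_i\ge t_i-2\sqrt2H\sqrt{t_i}$. Using $\sum_i\sqrt{t_i}\le\sqrt{2mn}$, we obtain
$$\sum_i\mathbf E'\min\{\kappa f_i,(1-\kappa)w_i\}=\sum_i\mathbf E'\big[(1-\kappa)w_i-k_i\big]\le\kappa\,\mathrm{Dev}(\bar\pi)+2mH+4H\sqrt{mn}.\tag{11}$$

Now play the game of Step 4 under $\pi'$, with two choices for each $(i,z)$: keep the value or set it to zero. The maximizer receives either the utility of deviation rules on the kept part, less $\mathrm{Dev}(\bar\pi)$, or the total $w$-weight of the zeroed part. By (11) and the minimax theorem, some randomized choice holds all these payoffs to at most $6H\sqrt{mn}$.

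Let $\pi$ be the resulting explanation of $\mathcal D$. No bid has positive utility at value zero, so $\mathrm{Dev}(\pi)\le\mathrm{Dev}(\bar\pi)+6H\sqrt{mn}$. Passing from $\bar\pi$ to $\pi'$ changes welfare, optimal welfare and revenue by at most $mH\le H\sqrt{mn}$. Zeroing changes them by at most $6H\sqrt{mn}$. □

**Proposition 10 (Restatement).** *Under independence, with probability at least $1-2\delta$, $\hat\rho_{\rm ind}$ is valid and is at most $\min\{\hat\rho,\ \rho_\mu(1+8\varepsilon'/\mathrm{Rev}(\mathcal D))\}$.*

*Proof.* Let $\bar u_i(v)=\max_a\{v\bar x_i(a)-\bar p_i(a)\}$, a nondecreasing function with values in $[0,1]$. By independence it is the equilibrium utility, so $\sum_i\mathbf E_\pi\bar u_i(v_i)=\mathrm W(\pi)-\mathrm{Rev}(\mathcal D)$.

Apply Hoeffding's inequality to $\bar u_i(v_i)$, and to $X_i$ and $P_i$ at the endpoints of the groups in Step 1. By monotonicity, with probability at least $1-\delta$ the following hold for all $i$: $\sup_v|\hat u_i(v)-\bar u_i(v)|\le s$, and the sample mean of $\bar u_i(v_i)$ is within $s$ of its expectation. Assume this event and that of Lemma 7.

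The rounded explanation only lowers values, so it satisfies (4). Validity follows as in Theorem 3. Adding a constraint cannot increase the estimator, so $\hat\rho_{\rm ind}\le\hat\rho$.

For the remaining bound we use the value covering inequality of HNS,
$$vy\le\rho_\mu\big(\bar u_i(v)+T_i(y)/\mu\big).$$
It follows by integrating $\tau_i(z)\ge v-\bar u_i(v)/z$ over $[e^{-\mu}y,y]$.

Any explanation $\pi'$ of $\widehat{\mathcal D}$ that satisfies (4) has
$$\sum_i\mathbf E_{\pi'}\bar u_i(v_i)+\mathrm{Rev}(\mathcal D)\le\mathrm W(\pi')+2\varepsilon'.$$
Together with value covering and revenue covering, this gives $\mathrm{Opt}(\pi')\le\rho_\mu(\mathrm W(\pi')+2\varepsilon')$. It also gives $\mathrm W(\pi')-\varepsilon'\ge\mathrm{Rev}(\mathcal D)/2$. Hence
$$\frac{\mathrm{Opt}(\pi')+\varepsilon}{\mathrm W(\pi')-\varepsilon}\le\rho_\mu\,\frac{\mathrm W(\pi')+3\varepsilon'}{\mathrm W(\pi')-\varepsilon'}\le\rho_\mu\Big(1+\frac{8\varepsilon'}{\mathrm{Rev}(\mathcal D)}\Big).\qquad\square$$

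## B Appendix for the Lower Bound

We use Lemma 1 of Cai and Low [2011], together with Bernstein's estimate for polynomial approximation of $|t|$. They give an absolute constant $c_1>0$ such that, for every even $d\ge2$, there are two symmetric distributions on $[-1,1]$ whose first $d$ moments agree and whose absolute first moments differ by at least $c_1/d$.

**Theorem 11 (Restatement).** *For the stated auction and parameters, no estimator is both valid and sharp up to slack $\varepsilon_0$ with probability $2/3$.*

*Proof.* **The instances.** All slots have click rate $1$. In every record, $m$ bidders are *active* and have quality $1$. The others have quality $0$ and are not ranked. An active bidder receives a slot if her bid meets her reserve.

With probability $3/4$, bidders $1,\dots,m$ are active and have reserve $1$. These bidders always bid $1$. Otherwise, a uniformly random $m$-subset of the remaining bidders is active. These bidders always bid $0$. An active bidder $i>m$ independently has reserve $0$ with probability $(1+\beta_i)/2$, and reserve $\frac12$ otherwise.

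The numbers $\beta_i\in[-\frac12,\frac12]$ determine $\mathcal D$. Bids are constant, so both choices of tag give the same regret.

**The inefficiency.** Let $\rho=1+s$ with $0<s\le\frac17$. Define
$$\psi(\beta)=\frac{1-s}2-\frac{1-s}2\,\beta_++s\,(-\beta)_+,\qquad\Psi=-\frac{3s}4+\frac1{4(n-m)}\sum_{i>m}\psi(\beta_i).$$
We show that every explanation satisfies
$$\mathrm{Opt}-\rho\mathrm W\le m\Psi+\mathrm{Reg},\tag{12}$$
and that some explanation with zero regret satisfies
$$\mathrm{Opt}-\rho\mathrm W\ge m\big(\Psi-\max_i\beta_i^2\big).\tag{13}$$
The optimum serves every active bidder. All quantities thus add over bidders, and we may condition on the bidder being active.

A bidder $i\le m$ with value $v$ has regret $1-v$. She contributes $-sv\le-s+(1-v)$ to $\mathrm{Opt}-\rho\mathrm W$, with equality and zero regret at $v=1$.

For a bidder $i>m$ with value $v$, let $l$ and $h=1-l$ be the conditional probabilities of the low and the high reserve. Her contribution is $v(h-sl)$ and her regret is $(hv-\frac12)_+$. For $0\le\lambda\le(1-3s)/2$,
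$$v(h-sl)-2(sv+\lambda)\big(hv-\tfrac12\big)=\lambda l+h\big[\lambda+(1+s-2\lambda)v-2sv^2\big]\le\lambda l+(1-s-\lambda)h,$$
because the bracket is nondecreasing on $[0,1]$. Also $0\le2(sv+\lambda)\le1$. Average over $v$, taking $\lambda=0$ if $\beta_i\ge0$ and $\lambda=(1-3s)/2$ otherwise. Her contribution is then at most $\psi(\beta_i)$ plus her regret. This proves (12).

For (13), choose her values as follows.

- If $\beta_i\ge0$, give her value $1$ on all high-reserve records and on an equal mass of low-reserve records, and value $0$ otherwise. Her regret is zero and her contribution is $\psi(\beta_i)$.
- If $\beta_i<0$, give her the constant value $1/(1+|\beta_i|)$. Her regret is zero and her contribution is $\frac{1-s}2+\frac{s|\beta_i|}{1+|\beta_i|}\ge\psi(\beta_i)-\beta_i^2$.

This proves (13). It also shows that every instance is generated by a Bayes-Nash equilibrium.

**Two priors.** Let $k=\lceil mT/n\rceil$ and $\sigma=1/(2\sqrt k)$. Let $d$ be the least even integer with $2^d\ge20n$. Scale the Cai–Low distributions to $[-\sigma,\sigma]$ and call them $\nu_0$ and $\nu_1$, ordered so that their absolute first moments satisfy $a_0-a_1\ge c_1\sigma/d$. Under hypothesis $j\in\{0,1\}$, draw the $\beta_i$ independently from $\nu_j$. By symmetry,
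$$\mathbf E_j\Psi=-\frac{3s}4+\frac{1-s}8-\frac{(1-3s)a_j}{16}.$$

Put $a=(a_0+a_1)/2$ and choose $s=(2-a)/(14-3a)\in(0,\frac17]$. Then $\mathbf E_1\Psi=g$ and $\mathbf E_0\Psi=-g$, where
$$g=\frac{(1-3s)(a_0-a_1)}{32}\ge\frac{c_1\sigma}{56d}.$$
The variance of $\Psi$ is $O(\sigma^2/n)$. For large $C_0$, Chebyshev's inequality gives $|\Psi-\mathbf E_j\Psi|\le g/2$ with probability at least $19/20$, and we also have $\sigma^2\le g/4$. For small $c_0$ we have $\varepsilon_0\le mg/8$.

On this event under hypothesis 1, (13) gives $\mathrm{EPoA}(\mathcal D;0)>\rho$. On this event under hypothesis 0, (12) shows that every explanation with regret at most $\varepsilon_0$ satisfies
$$\mathrm{Opt}+\varepsilon_0-\rho(\mathrm W-\varepsilon_0)\le-mg/2+4\varepsilon_0\le0,$$
so $\mathrm{EPoA}(\mathcal D;0,\varepsilon_0)\le\rho$. If an estimator as in the theorem existed, the probabilities of $\{\tilde\rho>\rho\}$ under the two hypotheses would differ by at least $\frac13-\frac1{10}$.

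**Indistinguishability.** The pattern of active bidders has the same law under both hypotheses. Each bidder $i>m$ is active at most $k/2$ times in expectation. By the Chernoff bound, all of them are active at most $k$ times, except with probability at most $ne^{-k/6}\le1/20$.

Condition on such a pattern. The reserves of different bidders are then independent. Encode those of one bidder as signs $z_1,\dots,z_{k'}$, with $k'\le k$. Their density with respect to the uniform distribution is $\mathbf E_{\beta\sim\nu_j}\prod_t(1+\beta z_t)$. By Parseval's identity and the matching moments, the squared $L_2$ distance between the two densities is at most
$$\sum_{r>d}\binom{k'}r(2\sigma^r)^2\le4\sum_{r>d}4^{-r}=\tfrac43\,4^{-d}.$$
Their total variation distance is therefore at most $2^{-d}$.

Summing over bidders, the two laws of the whole sample are within total variation distance $1/20+n2^{-d}\le1/10$. This is less than $\frac13-\frac1{10}$, a contradiction. □
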